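# THE LAW OF THE STRONGLY HOMOGENEOUS ZONES FOR LARGE NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A potential function (PF) with a kink at zero makes a regularized estimate exactly constant over some zones. We ask how these zones are distributed when the data are noisy. We treat least-squares denoising with first-order differences over an arbitrary neighbourhood graph, for PFs that are smooth apart from this kink and give a strongly convex energy.

For piecewise constant images in symmetric unimodal white noise, we find the limit law of the size and shape of the zone of a random pixel. In this limit the number $\Delta$ of neighbours grows, the regularization weight $\beta$ is proportional to $1/\Delta$, and edges and borders affect a vanishing share of the cliques. The size law does not depend on the geometry of the neighbourhoods, and it depends on the PF only through its slope $\gamma$ at zero.

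For Gaussian noise of variance $\sigma^2$, there is a threshold at $\beta\gamma\Delta=\sigma\sqrt{\pi/2}$. Above it, an explicit fraction of the pixels lies in zones of diverging size. Below it, the zones in any bounded range of grey levels obey a sharp exponential bound, which holds for small neighbourhoods too.

## 1 INTRODUCTION

Let an image $x^\circ$ be observed through $y=x^\circ+n$, where $n$ is white noise. Its regularized estimate is

$$\widehat x=\arg\min_x\mathcal E_y(x),\qquad \mathcal E_y(x)=\tfrac12\|x-y\|^2+\beta\sum_{i\sim j}\varphi(x_i-x_j),\tag{1}$$

where the sum runs over the pairs of neighbouring pixels, called cliques. Nikolova [1, 2] showed, for arbitrary neighbourhoods, that a PF $\varphi$ with slope $\gamma=\varphi'(0+)>0$ produces constant zones that resist small changes of the data. The data space then splits into volumes, one for each configuration of zones. It is observed in [1] that these volumes have positive probabilities, which depend on $\beta$ and on the parameters of the PF. They are not evaluated there.

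We ask for the probability that a given set of pixels is a zone. Suppose that pixels have $\Delta$ neighbours and that the noise has density $p$, and put $\lambda(u)=2\beta\gamma\Delta\,p(u)$. Under the hypotheses of Sections 2.1 and 5.1, as $\Delta\to\infty$, a random pixel lies in a zone of $k$ pixels with limiting probability

$$q_k=\int_{|u|>a}\frac{(k\lambda(u))^{k-1}}{(k-1)!}\,e^{-k\lambda(u)}\,(1-\lambda(u))\,p(u)\,du,\tag{2}$$

where $a$ is the largest solution of $a=\int_0^a\lambda$. Among sets of equal size, each is asymptotically weighted by its number of spanning trees. *In this limit, the slope at zero is the only feature of the PF that affects the size and shape of a zone.*

Earlier work proves the existence of flat zones in the continuum [3] and gives min-max formulas for total variation estimates on graphs [4]. For 1D signals, the limit law of the estimated values is known [5]. These results do not give the law of a zone.

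The closest work is in statistical physics. For $\varphi(t)=|t|$, the level sets of $\widehat x$ are ground states of an Ising model in a random field [6], and the zones are its static avalanches. On the complete graph, our threshold and the equation for $a$ are the mean-field ones of [7]. The Borel law underlying (2) and its critical exponent were derived for the avalanches of the metastable mean-field dynamics [8], and simulations suggest that static avalanches behave similarly [9]. The complete graph can also be handled by sorting the data, as for sticky particles [10].

Sorting is unavailable on other graphs, and the Ising reduction is unavailable for other PFs. Moreover, the mean-field approximation is accurate only to order $\Delta^{-1/2}$, whereas equalities between pixels are decided at scale $\Delta^{-1}$. We therefore start from exact identities. We know of no earlier proof of (2) on general graphs.

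## 2 THE ESTIMATE AND ITS ZONES

### 2.1 Energy and Noise

The $M$ pixels are the vertices of a simple graph whose degrees are at most $\Delta$. Put $b=\beta\Delta$. We assume throughout:

- **(H1)** $\varphi(t)=\gamma|t|+\psi(t)$, where $\gamma>0$ and $\psi$ is even and $\mathcal C^2$. Its second derivative is Lipschitz, with $|\psi''|\le L$ and $\psi''\ge-\mu$, where $\mu\ge0$ and $c:=1-2b\mu>0$.
- **(H2)** The $n_i$ are independent, with a common density $p$ of finite variance. This density is continuous, even and strictly decreasing on $[0,\infty)$.

(H1) covers the modulus PF and the PFs $\gamma|t|+\alpha t^2$. It also covers the concave PF $\alpha|t|/(1+\alpha|t|)$ when $4b\alpha^2<1$. We write

$$\rho=p(0),\qquad \lambda(u)=2b\gamma\,p(u),\qquad \Lambda=\lambda(0),\qquad p_i(u)=p(u-x_i^\circ).$$

The graph Laplacian has norm at most $2\Delta$, so the smooth part of $\mathcal E_y$ is $c$-strongly convex. Hence $x=\widehat x$ if and only if, at every pixel,

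$$y_i=x_i+\beta\sum_{j\sim i}\big[\gamma s_{ij}+\psi'(x_i-x_j)\big].\tag{3}$$

Here the multipliers satisfy $s_{ij}=-s_{ji}\in[-1,1]$, with $s_{ij}=\operatorname{sign}(x_i-x_j)$ when $x_i\ne x_j$.

**Remark 1** *Kinks away from zero can also create zones. Take three mutually neighbouring pixels and $\varphi(t)=t^2+(|t|-1)_+$, which is smooth at zero. The estimate is $(t,t,t+1)$ for*
$$y=\big(t-\beta(2+s),\ t-\beta(2+s'),\ t+1+\beta(4+s+s')\big),\qquad t\in\mathbb R,\quad 0<s,s'<1,$$
*and these data form an open set.*

### 2.2 Zones and Held Sets

**Definition 1** *The zone $Z_i$ is the connected component of $i$ in $\{j:\widehat x_j=\widehat x_i\}$. Its level is $\widehat x_i$.*

The cliques lying inside zones form the set of strong homogeneity of [1].

**Definition 2** *For a nonempty set $C$, let $x^{C,t}$ minimize $\mathcal E_y$ when the pixels of $C$ are held at the value $t$. Let $Z(C,t)\supset C$ consist of the pixels joined to $C$ by a path on which $x^{C,t}=t$. We call $C$ isolated at $t$ if $Z(C,t)=C$.*

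The image $x^{C,t}$ is characterized by (3) outside $C$. It is continuous in $t$ and does not depend on the data in $C$.

### 2.3 Two Deterministic Bounds

**Lemma 1** *(a) If $(x,s)$ and $(x',s')$ satisfy (3) everywhere, for data $y$ and $y'$, then*
$$c\|x-x'\|^2+\beta\gamma\sum_{i\sim j}(1-|s'_{ij}|)\,|x_i-x_j|\le\|y-y'\|^2/c.$$
*(b) If they satisfy (3) outside a set $A$, for the same data, then $\|x-x'\|\le\|g\|/c$. Here both norms are taken outside $A$, and*
$$g_j=\beta\sum_{v\in A,\ v\sim j}\big(\gamma|s_{jv}-s'_{jv}|+L|x_v-x'_v|\big).$$

*Proof.* Subtract the two systems and take the scalar product with $x-x'$. The smooth part contributes at least $c\|x-x'\|^2$. The multipliers of a clique contribute a nonnegative term, which is at least $\beta\gamma(1-|s'_{ij}|)|x_i-x_j|$, since $|s'_{ij}|<1$ forces $x'_i=x'_j$. The Cauchy–Schwarz inequality gives (a).

For (b), sum only outside $A$. The changes of the values in $A$, and of the multipliers on the cliques leaving $A$, act on pixel $j$ as a change of its datum by at most $g_j$. ∎

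The next lemma shows that a held set cannot capture many pixels at many levels, whatever the data.

**Lemma 2** *For every interval $I$ of length $2R$,*
$$\int_I|Z(C,t)|\,dt\le\frac{4|C|}{c}\,\big(b\gamma+(1+bL)R\big).$$

*Proof.* Translate so that $I=[-R,R]$, and put $V_A(t)=\mathcal E_y(x^{A,t})$. Partial minimization preserves convexity, so $V_A(t)-c|A|t^2/2$ is convex. On the set of $t$ where $Z(C,t)=A$, we have $V_C=V_A$. Hence $V_C''=V_A''\ge c|A|$ almost everywhere on that set, and

$$c\int_I|Z(C,t)|\,dt\le\int_IV_C''\,dt\le\frac{V_C(2R)+V_C(-2R)-2V_C(0)}R.$$

Bound $V_C(\pm2R)$ by the energy of $x^{C,0}$ with its values on $C$ changed to $\pm2R$. At most $|C|\Delta$ cliques are affected. The inequality $\varphi(d+h)+\varphi(d-h)-2\varphi(d)\le2\gamma|h|+Lh^2$ completes the proof. ∎

## 3 PROBABILITY OF A GIVEN ZONE

Let $C\subset A$ and $m=|A\setminus C|$. A *forest* gives each pixel of $A\setminus C$ an arrow towards a neighbour in $A$, with no directed cycle. Let $\tau(A,C)$ count these forests. In particular, $\tau(A)=\tau(A,\{i\})$ is the number of spanning trees of $A$. Define

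$$\Pi(A,C)=\Big\{\Big(\beta\gamma\sum_{j\in A,\ j\sim v}s_{vj}\Big)_{v\in A\setminus C}\ :\ s_{vj}=-s_{jv}\in[-1,1]\Big\}.$$

The volume of a sum of segments $[-g,g]$ in $\mathbb R^m$ is $2^m$ times the sum of the absolute determinants of the $m$-element subfamilies of generators [11]. Here the generators are $\beta\gamma$ times the columns of an incidence matrix, whose minors are $\pm1$ for forests and $0$ otherwise. Thus

$$\operatorname{vol}\Pi(A,C)=(2\beta\gamma)^m\,\tau(A,C).\tag{4}$$

For $v\in A$, with the convention $\varphi'(0)=0$, put

$$f_v(t)=t+\beta\sum_{j\notin A,\ j\sim v}\varphi'(t-x_j^{A,t}),\qquad F(t)=\sum_{v\in A}f_v(t).$$

**Proposition 1** *Let $|A|=k$.*

*(a) For every nonempty $C\subset A$,*
$$P\big(Z(C,t)=A\big)=E\Big[\mathbf 1_{\{A\text{ isolated at }t\}}\int_{\Pi(A,C)}\prod_{v\in A\setminus C}p_v\big(f_v(t)+z_v\big)\,dz\Big].\tag{5}$$

*(b) On the open set of $t$ where $A$ is isolated, $F$ is locally Lipschitz, and almost everywhere*
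$$\Big|F'(t)-k-\beta\sum_{v\in A}\ \sum_{j\notin A,\ j\sim v}\psi''(t-x_j^{A,t})\Big|\le\frac{b^2L^2k}{c}\min\Big(1,\frac k\Delta\Big).$$
*In particular, $|F'|\le K_0k$, where $K_0=1+bL+b^2L^2/c$.*

*(c) Let $i\in A$, and let $I$ be an interval which may depend on $(y_j)_{j\ne i}$. Then*
$$P(Z_i=A,\ \widehat x_i\in I)=E\int_I\mathbf 1_{\{Z(\{i\},t)=A\}}\,|F'(t)|\;p_i\Big(F(t)-\sum_{v\in A\setminus\{i\}}y_v\Big)\,dt.\tag{6}$$

*Proof.* (a) If $\tau(A,C)=0$, both sides vanish. Otherwise, suppose that $Z(C,t)=A$. Then $x^{C,t}=x^{A,t}$, the set $A$ is isolated, and (3) on $A\setminus C$ says that $(y_v-f_v(t))_v\in\Pi(A,C)$.

Conversely, suppose that $A$ is isolated and that this inclusion holds. The inclusion supplies multipliers inside $A$. Together with those of $x^{A,t}$, they satisfy (3) outside $C$, so $Z(C,t)=A$. Since isolation and the $f_v$ depend only on the data outside $A$, (5) follows.

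(b) On an interval where $A$ is isolated, the multipliers on the cliques leaving $A$ are constant. Let $k_j$ be the number of neighbours of $j\notin A$ in $A$. Lemma 1(b) bounds the norm of $dx^{A,t}/dt$ outside $A$ by $\beta L(\sum k_j^2)^{1/2}/c$. This derivative therefore contributes at most $\beta^2L^2\sum k_j^2/c$ to $F'$. Finally, $\sum k_j^2\le k\Delta\min(k,\Delta)$.

(c) Fix $(y_j)_{j\neq i}$. Summing (3) over $A$ cancels the inner multipliers. So $Z_i=A$ and $\widehat x_i=t$ hold exactly when $Z(\{i\},t)=A$ and $\sum_Ay_v=F(t)$. Each $y_i$ corresponds to at most one such $t$, because the minimizer is unique. Change variables from $y_i$ to $t$. ∎

Summing (6) over $A$ gives

$$P(|Z_i|=k,\ \widehat x_i\in I)\le\rho K_0k\ E\int_I\mathbf 1_{\{|Z(\{i\},t)|=k\}}\,dt.\tag{7}$$

## 4 SMALL ZONES BELOW THE THRESHOLD

In this section the graph and the image $x^\circ$ are arbitrary. We remove the data one at a time, in the spirit of the cavity recursion of [12].

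**Lemma 3** *Let $\theta=\Lambda/\Delta=2\beta\gamma\rho$, and let $W$ be a set of pixels not containing $i$. Then*
$$P\big(W\subset Z(\{i\},t)\big)\le\sum_{\mathcal T}\theta^{|\mathcal T|-1},$$
*where $\mathcal T$ runs over the trees of the graph that contain $W\cup\{i\}$ and have no leaf outside this set, and $|\mathcal T|$ counts vertices.*

*Proof.* Replace $\varphi$ by $\varphi_\eta$, where $\varphi_\eta'(u)=\gamma\max(-1,\min(1,u/\eta))+\psi'(u)$. Equation (3) at a pixel $v$ then determines $x_v$ from the neighbouring values. If $d_j\ge-\mu$ are the relevant difference quotients of $\varphi'_\eta$, this map changes sup-norm distances by a factor of at most

$$\frac{\beta\sum|d_j|}{1+\beta\sum d_j}\le1-\frac c{1+b(L+\gamma/\eta)}=:\ell<1.$$

A *scheme* replaces the equations of some pixels either by $x_v=\omega$ (a root) or by $x_v=x_j+\xi$ with $j\sim v$ (an arrow). The arrows must form no cycle. The other pixels are called free. After the arrows are eliminated, the system is a contraction, so it has a unique solution.

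Take a free pixel $v$ and fix the other data. Let $x(\omega)$ be the solution when $v$ is made a root of value $\omega$. If the arrows from $j$ lead to $v$, then $\omega-x_j(\omega)$ is constant. Otherwise $x_j(\omega)$ is $\ell$-Lipschitz.

The solution of the original scheme is $x(\omega)$, where
$$y_v=\omega+\beta\sum_{j\sim v}\varphi_\eta'\big(\omega-x_j(\omega)\big).$$
Change variables from $y_v$ to $\omega$, and bound the density of $y_v$ by $\rho$. In each nonconstant term of the sum, change variables again, to $\xi=\omega-x_j(\omega)$. For every function $g\ge0$ of the solution, this gives

$$Eg\le\rho\int E[g\,;\,x_v:=\omega]\,d\omega+\rho\beta\sum_j\int E[g\,;\,x_v:=x_j+\xi]\ |\varphi''_\eta(\xi)|\,d\xi.\tag{8}$$

The brackets denote expectations in the modified schemes, and $j$ runs over the neighbours that create no cycle.

Start with the single root $x_i=t$. Apply (8) repeatedly, each time at the end of the arrow path of the first $w\in W$ whose path does not yet end at a root. This produces, once each, the forests formed by paths from $W$ to roots.

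Let $g$ be the indicator that $\|x\|_\infty<R$ and $|x_w-t|<r$ for all $w\in W$. Use $|\varphi''_\eta|\le(\gamma/\eta)\mathbf 1_{[-\eta,\eta]}+L$, and note that the first part has integral $2\gamma$. The terms that use only this part, and have no root other than $i$, sum to at most $\sum_{\mathcal T}\theta^{|\mathcal T|-1}$.

Every other term contains a variable integrated against a fixed multiple of Lebesgue measure. Given the remaining variables, $g$ confines it to an interval of length $2r$. Since $g$ also confines all variables to $[-2R,2R]$, these terms are $O(r)$, uniformly in $\eta$.

As $\eta\to0$, the minimizers converge to $x^{\{i\},t}$. Fatou's lemma applies because $g$ is the indicator of an open set. Let $r\to0$, and then $R\to\infty$. ∎

**Theorem 1** *Assume (H1), (H2) and $\Lambda<1$. For every graph of degree at most $\Delta$, every image $x^\circ$, every pixel $i$ and every bounded interval $I$,*
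$$P(|Z_i|=k,\ \widehat x_i\in I)\le\frac{\rho K_0|I|}{\Lambda}\ k\,\big(\Lambda e^{1-\Lambda}\big)^k.$$

*Proof.* Put $z=e^{\Lambda-1}/\Lambda>1$. Then
$$E\,z^{|Z(\{i\},t)|-1}=\sum_W(z-1)^{|W|}\,P\big(W\subset Z(\{i\},t)\big).$$
Consider percolation with parameter $\theta$ on the tree of walks issued from $i$. A pair $(\mathcal T,W)$ from Lemma 3 is determined by the paths in $\mathcal T$ from $i$ to $W$. These paths all belong to the cluster of the root with probability $\theta^{|\mathcal T|-1}$. Hence $Ez^{|Z(\{i\},t)|}\le Ez^{Y}$, where $Y$ is the size of that cluster.

Let $G_d$ be the last expectation for the cluster cut at depth $d$. Then $G_0=z\le1/\Lambda$ and
$$G_{d+1}\le z(1-\theta+\theta G_d)^\Delta\le ze^{\Lambda(G_d-1)}.$$
By induction, $G_d\le1/\Lambda$ for all $d$. Apply Markov's inequality in (7). ∎

## 5 LARGE NEIGHBOURHOODS

### 5.1 The Limiting Regime

Call a clique *flat* if $x^\circ$ is constant on it. Let $(1-\varepsilon_i)\Delta$ be the number of flat cliques at pixel $i$, and put
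$$\delta=\frac1\Delta+\frac1M\sum_i\varepsilon_i.$$
We consider any sequence of graphs and images satisfying:

- **(H3)** $\varphi$, $p$ and $b$ are fixed, $x^\circ$ is uniformly bounded, and $\delta\to0$.

For a constant image on a $\Delta$-regular graph, $\delta=1/\Delta$. Another example is a polygonal image of side $N$, with square neighbourhoods of radius $r\to\infty$, where $r=o(N)$.

### 5.2 An Approximate Solution

Put $w(u)=\int_{-u}^up$, which is odd and strictly concave on $[0,\infty)$. Let $a$ be the largest solution of $a=b\gamma\,w(a)$. Then $a>0$ exactly when $\Lambda>1$, and $\lambda(u)<1$ for $|u|>a$. Define

$$T_0(u)=\big(u-b\gamma\,w(u)\big)\mathbf 1_{\{|u|>a\}},\qquad \chi(r)=\min\Big(1,\frac r{b\gamma\,w(r)}\Big),$$
$$\kappa(u,v)=\operatorname{sign}(u-v)\ \chi\big(\max(|u|,|v|)\big).$$

The function $\chi$ is nondecreasing. It is less than $1$ on $(0,a)$ and equal to $1$ beyond $a$.

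Let $U,U'$ be independent with density $p$. In $E\kappa(u,U)$ the values $|U|>|u|$ cancel by symmetry. Therefore $b\gamma\,E\kappa(u,U)=b\gamma\,\chi(|u|)w(u)=u-T_0(u)$.

The functional
$$\tfrac12E\big(T(U)-T_0(U)\big)^2+\tfrac b2E\,\psi\big(T(U)-T(U')\big)$$
is continuous and strongly convex on $L^2(p)$. Its minimizer $T$ is unique, hence odd. It satisfies $h\circ T=T_0$, where
$$h(t)=t+b\,E\psi'\big(t-T(U)\big),\qquad h'\ge1-b\mu>0.$$
So $T=h^{-1}\circ T_0$ vanishes on $[-a,a]$ and increases strictly elsewhere. Moreover,

$$u=T(u)+b\,E\big[\gamma\kappa(u,U)+\psi'(T(u)-T(U))\big].\tag{9}$$

For $t\ne0$, let $u(t)$ be the solution of $T(u)=t$. Then

$$u(t)=t+b\,E\varphi'\big(t-T(U)\big),\qquad h'(t)\,dt=\big(1-\lambda(u)\big)\,du.\tag{10}$$

Put $X_i=x_i^\circ+T(n_i)$. Let $s'_{ij}=\kappa(n_i,n_j)$ on flat cliques, and $s'_{ij}=\operatorname{sign}(X_i-X_j)$ on the others.

**Lemma 4** *Under (H3),*
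$$E\Big[\|\widehat x-X\|^2+\frac1\Delta\sum_{i\sim j}(1-|s'_{ij}|)\,|\widehat x_i-\widehat x_j|\Big]=O(M\delta).$$

*Proof.* The $s'_{ij}$ are admissible multipliers for $X$, so (3) defines data $y'$ whose estimate is $X$. A flat clique at $i$ contributes
$$\Delta^{-1}\big[T(n_i)-n_i+b\gamma\,\kappa(n_i,n_j)+b\,\psi'(T(n_i)-T(n_j))\big]$$
to $y_i'-y_i$. Given $n_i$, these terms are independent, and they are centred by (9). The rest of $y_i'-y_i$ is $O(\varepsilon_i)$ in $L^2$. Thus $E(y_i'-y_i)^2=O(1/\Delta+\varepsilon_i)$, and Lemma 1(a) applies. ∎

### 5.3 Typical Sets

**Definition 3** *A set is typical if $x^\circ$ is constant on it and each of its pixels $v$ satisfies*
$$\varepsilon_v+E(\widehat x_v-X_v)^2+\frac1\Delta\sum_{j\sim v}E(\widehat x_j-X_j)^2\le\sqrt\delta.$$

By Lemma 4, only a fraction $O(\sqrt\delta)$ of the pixels violate this inequality. When a typical set is held, we translate all grey levels so that $x^\circ=0$ on it.

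**Lemma 5** *For fixed $k$,*
$$\sum_{|A|=k}\tau(A)=\Big(\frac{k^{k-2}}{k!}+o(1)\Big)M\Delta^{k-1}.$$
*The sets that are not typical contribute $o(M\Delta^{k-1})$.*

*Proof.* The sum, multiplied by $k!$, counts the embeddings into the graph of the $k^{k-2}$ trees on $\{1,\dots,k\}$. Add loops so that each pixel has exactly $\Delta$ possible steps. Send vertex $1$ to a uniform pixel, and reach each further vertex by a uniform step from its parent.

There are $M\Delta^{k-1}$ equally likely outcomes, and each vertex lands on a uniform pixel. A collision, a loop or a nonflat clique occurs with probability $O(\delta)$. A pixel violating Definition 3 occurs with probability $O(\sqrt\delta)$. ∎

Let $N(A,t)$ be the probability that $A$ is isolated at $t$. In the next two lemmas, $u=u(t)$ and $\lambda=\lambda(u(t))$.

**Lemma 6** *Fix $k$. For almost every $t$, uniformly over typical sets $A$ of size $k$ and nonempty $C\subset A$, with $m=|A\setminus C|$,*
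$$P\big(Z(C,t)=A\big)=\tau(A,C)\,\Delta^{-m}\big[\lambda^mN(A,t)+o(1)\big],\tag{11}$$
$$\frac{P(A\text{ is a zone with level in }dt)}{dt}=\tau(A)\,\Delta^{1-k}\big[k\lambda^{k-1}p(u)\,h'(t)\,N(A,t)+o(1)\big].\tag{12}$$
*For arbitrary $A$ of size $k$, both formulas hold with the brackets replaced by $O(1)$, uniformly in $t$.*

*Proof.* By Lemma 1(b), the distance between $x^{A,t}$ and $\widehat x$ outside $A$ is at most

$$\frac{b}{c\sqrt\Delta}\sum_{v\in A}\big(2\gamma+L|t-\widehat x_v|\big).\tag{13}$$

Together with Definition 3, this shows that for $v\in A$,
$$\frac1\Delta\sum_{j\notin A,\ j\sim v}\big(x_j^{A,t}-T(n_j)\big)^2\to0\quad\text{in probability}.$$
The sum has $(1-o(1))\Delta$ terms, and the $T(n_j)$ are independent copies of $T(U)$.

The function $\varphi'(t-\cdot)$ is the sum of a Lipschitz function and a step at $t$. For $t\neq0$, this point is not an atom of $T(U)$. The law of large numbers and (10) therefore give $f_v(t)\to u$ in probability. Likewise, Proposition 1(b) gives $F'(t)-kh'(t)\to0$ in probability on the event that $A$ is isolated.

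The points of $\Pi(A,C)$ are $O(1/\Delta)$, and $p$ is bounded and continuous. So (4) and (5) give (11).

For (12), integrate in (6) over $y_v=f_v+z_v$, with $z\in\Pi(A,\{i\})$. The argument of $p_i$ becomes $f_i-\sum z_v$, which also tends to $u$. The last assertion follows from $p\le\rho$ and $|F'|\le K_0k$. ∎

### 5.4 Probability of Isolation

Lemma 4 is too coarse to evaluate $N$. However, the same unknown $N(A,t)$ appears in (11) for every $C\subset A$, and this determines it. The random arrows used below recall the live-edge description of threshold models [13].

**Lemma 7** *For fixed $k$ and $R$, write*
$$\langle g\rangle=\frac1{M\Delta^{k-1}}\sum_{C\text{ typical},\ |C|=k}\tau(C)\int_{-R}^R|g(C,t)|\,dt.$$
*Then $\langle N-e^{-k\lambda}\rangle\to0$.*

*Proof.* Given $Z(C,t)=A$, draw one of the $\tau(A,C)$ forests uniformly. Let $\nu$ be the number of its arrows that point into $C$. Then $N(C,t)=P(\nu=0)$. For $K\ge k$, put
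$$S_r=E\Big[\binom\nu r\mathbf 1_{\{|Z(C,t)|\le K\}}\Big].$$

Let $\mathcal R$ run over the sets of $r$ arrows that point into $C$ from distinct pixels outside $C$. For typical $C$, there are $(1+o(1))(k\Delta)^r/r!$ such sets. Let $C_{\mathcal R}$ be $C$ together with these $r$ pixels. The forests containing $\mathcal R$ are counted by $\tau(A,C_{\mathcal R})$. Summing over the sets $A$ with $\tau(A,C)>0$, we get

$$S_r=\sum_{\mathcal R}\ \sum_{A\supset C_{\mathcal R},\ |A|\le K}\frac{\tau(A,C_{\mathcal R})}{\tau(A,C)}\,P\big(Z(C,t)=A\big).$$

Apply (11) to both $C$ and $C_{\mathcal R}$. Each term becomes
$$(\lambda/\Delta)^r\,P\big(Z(C_{\mathcal R},t)=A\big)+\tau(A,C_{\mathcal R})\,\Delta^{k-|A|}\,e_A,$$
where $e_A$ is bounded, and tends to zero for typical $A$ and almost every $t$.

A spanning tree of $C$, the arrows $\mathcal R$ and a forest on $(A,C_{\mathcal R})$ together form a spanning tree of $A$. Hence $\tau(C)\tau(A,C_{\mathcal R})\le\tau(A)$. Each $A$ contains a bounded number of pairs $(C,\mathcal R)$. By Lemma 5 and dominated convergence, the total error tends to zero in $\langle\cdot\rangle$.

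The main terms sum to $(\lambda/\Delta)^r\sum_{\mathcal R}P(|Z(C_{\mathcal R},t)|\le K)$. By Lemma 2,
$$\int_{-R}^RP\big(|Z(C_{\mathcal R},t)|>K\big)\,dt=O(1/K).$$
Therefore
$$\limsup\big\langle S_r-(k\lambda)^r/r!\big\rangle=O(1/K),$$
with a constant that may depend on $r$, but not on $K$.

The Bonferroni inequalities give $|N-\sum_{r<d}(-1)^rS_r|\le S_d$. The exponential series satisfies the same inequality, with $(k\lambda)^r/r!$ in place of $S_r$. Letting $K\to\infty$ yields
$$\limsup\langle N-e^{-k\lambda}\rangle\le 2\,\frac{(k\Lambda)^d}{d!}\,\limsup\langle1\rangle.$$
The last factor is finite by Lemma 5. Let $d\to\infty$. ∎

### 5.5 Law of a Zone

We can now state the main result.

**Theorem 2** *Assume (H1)–(H3), and let $i$ be a uniformly random pixel, independent of the noise.*

*(a) Shape. For every fixed $k$,*
$$\frac1M\sum_{|A|=k}\Big|P(A\text{ is a zone})-\frac{k\,\tau(A)}{\Delta^{k-1}}\int_{|u|>a}\lambda^{k-1}e^{-k\lambda}(1-\lambda)\,p\,du\Big|\longrightarrow0.$$

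*(b) Size. $P(|Z_i|=k)\to q_k$, where $q_k$ is given by (2). Moreover, $\sum_kq_k=1-w(a)$.*

*(c) Large zones. If $K\to\infty$ and $K\delta\to0$, then $P(|Z_i|>K)\to w(a)$. This limit is positive if and only if $\Lambda>1$.*

*Proof.* (a) By Lemma 4, $P(|\widehat x_i-x_i^\circ|>R)=O(R^{-2})$. So we may restrict the levels to within $R$ of the original image, and let $R\to\infty$ at the end. By Lemmas 5 and 6, the sets that are not typical are then negligible. For typical sets, insert Lemma 7 into (12), integrate over $t$, and change variables by (10).

(b) We have $P(|Z_i|=k)=\frac kM\sum_{|A|=k}P(A\text{ is a zone})$. Part (a) and Lemma 5 give (2). For $\lambda<1$, the Borel law $e^{-k\lambda}(k\lambda)^{k-1}/k!$ is the law of the total progeny of a Poisson$(\lambda)$ branching process. Its mean is $1/(1-\lambda)$. Hence $\sum q_k=\int_{|u|>a}p=1-w(a)$.

(c) Part (b) gives $\limsup P(|Z_i|>K)\le w(a)$. For the lower bound, suppose that $a>0$ and fix $0<a'<a$.

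Let $B_i$ be the set of pixels $j$ that are joined to $i$ by a flat clique and satisfy $|n_j|\le a'$. With probability tending to one, $|B_i|\ge w(a')\Delta/2$. Let $\vartheta_i$ be the mean over $B_i$ of the image obtained by holding $i$ at $x_i^\circ$, and set $\vartheta_i=0$ if $B_i$ is empty. This number does not depend on $y_i$.

If $|n_i|\le a'$ and $j\in B_i$, then $|s'_{ij}|\le\chi(a')<1$. On the event $|n_i|\le a'$, Lemma 4 thus shows that the mean of $|\widehat x_i-\widehat x_j|$ over $B_i$ is $O(\delta)$ in probability. By (13) and Cauchy–Schwarz, holding $i$ changes the mean over $B_i$ by $O(1/\Delta)$ in probability. So $|\widehat x_i-\vartheta_i|=O(\delta)$ in probability on this event.

On the other hand, (7) applies to an interval centred at $\vartheta_i$. It gives
$$P\big(|Z_i|\le K,\ |\widehat x_i-\vartheta_i|\le\eta\big)\le2\rho K_0K\eta.$$
Choose $\eta$ with $\eta/\delta\to\infty$ and $K\eta\to0$. Then $P(|Z_i|\le K,\ |n_i|\le a')\to0$, so $\liminf P(|Z_i|>K)\ge w(a')$. Let $a'\uparrow a$. ∎

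**Remark 2** *For $\Lambda<1$, Stirling's formula in (2) gives $q_k^{1/k}\to\Lambda e^{1-\Lambda}$. So the exponential rate in Theorem 1 is the best one valid for all neighbourhoods. For a constant image on a regular graph, (c) says that the large zones have size at least of order $\Delta$. The complete graph shows that no larger order holds in general.*

## 6 ILLUSTRATION FOR GAUSSIAN NOISE

For noise of variance $\sigma^2$,
$$\Lambda=\sqrt{2/\pi}\ \beta\gamma\Delta/\sigma,\qquad\lambda(u)=\Lambda e^{-u^2/2\sigma^2}.$$
The limiting fraction $m=w(a)$ of pixels in large zones is the largest solution of $m=\operatorname{erf}(\sqrt\pi\,\Lambda m/2)$.

The mean number of zones per pixel is $E[1/|Z_i|]$. By Theorem 2(b), it tends to $\int_{|u|>a}(1-\lambda)p$, which equals $1-\Lambda/\sqrt2$ for $\Lambda\le1$. The following values are computed from these formulas.

| $\Lambda$ | 0.5 | 1 | 1.1 | 1.5 |
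|---|---|---|---|---|
| Fraction of pixels in large zones | 0 | 0 | 0.56 | 0.91 |
| Zones per pixel | 0.65 | 0.29 | 0.23 | 0.07 |

At $\Lambda=1$, the size law has a power tail. Take $\sigma=1$. Near $u=0$ we have $1-\lambda\sim u^2/2$, so Stirling's formula and the substitution $u=k^{-1/4}v$ give
$$q_k\sim\frac{k^{-5/4}}{2\pi}\int_{\mathbb R}\frac{v^2}2e^{-v^4/8}\,dv=\frac{\Gamma(3/4)}{2^{3/4}\pi}\,k^{-5/4}.$$
The number of zones of size $k$ per pixel thus decays as $k^{-9/4}$, which is the exponent found in [8] for metastable avalanches.

For the usual four neighbours, Theorem 1 applies whenever $\beta\gamma\le0.313\,\sigma$, whatever the image and its size.

## 7 CONCLUSION

Under (H1)–(H3), we have determined the limit law of the zone of a random pixel. Shapes are weighted by their numbers of spanning trees, and sizes follow (2). Large zones appear exactly when $2\beta\gamma\Delta\,p(0)>1$. The smooth part of the PF changes the grey levels of the zones, but not these laws.

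The results concern denoising with first-order differences and a convex energy. For a fixed neighbourhood we have exact integral formulas and a bound below the threshold, but no closed-form law. The joint law of all the zones, and the case of blurred data, are not treated.
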